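\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{caption}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fam}{\mathcal{F}}

\title{Participatory Budgeting With Multiple Degrees of Projects:\\ Solving All Budgets in Expected Time $\Ot(T+\kappa b)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In participatory budgeting (PB) with multiple degrees, a project has several permissible costs, and a utilitarian rule must solve a multiple-choice knapsack problem. The textbook dynamic program solves it for all budgets up to $b$ in time $O(Tb)$, where $T$ is the total number of degrees. If every project has a single cost, the factor $T$ can be replaced by the number of distinct costs, but the concavity argument behind this fact breaks down with multiple degrees. We prove that the bound survives. For integer costs and additive integer scores, we give a Las Vegas algorithm with expected time $\Ot(T+\kappa b)$, where $\kappa$ is the number of distinct differences between two permissible costs of the same project. It computes every optimal value, and afterwards returns an optimal outcome for any requested budget in time near-linear in the number of projects. The result holds for any number of resources, with $b$ replaced by the number of budget vectors. As a special case, the $(\min,+)$-convolution of $m$ integer sequences of length $\delta$ takes expected time $\Ot(m\delta^2)$, improving the recent bound $\Ot(m\delta^2\sqrt{\min(m,\delta)})$. The algorithm rests on a structural theorem: if ties are broken lexicographically, the optimal outcomes for all budgets up to $b$ can be joined by a tree along which only $\Ot(b)$ degrees change in total.
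\end{abstract}

\section{Introduction}\label{sec:intro}
In participatory budgeting (PB), residents vote on how a public budget is spent. The standard indivisible model gives each project a single cost \cite{talmon}. Following a suggestion of Aziz and Shah \cite{aziz}, Sreedurga \cite{sreedurga} lets a project be carried out to one of several \emph{degrees}, each with its own cost, and lets each voter approve a range of costs for it. That paper defines four utilitarian rules and shows that the tractability results of \cite{talmon} carry over to multiple degrees. Its exact algorithms are pseudo-polynomial in general, and polynomial in the \emph{scalable limit} $\delta$, the largest cost after all costs and the budget are divided by their greatest common divisor \cite{maxmin}.

This leaves the quantitative question open: how much computation do the extra degrees cost? We study it for the task that the dynamic programs for PB perform, which is to find the optimum for \emph{every} budget up to $b$. An organizer needs this table when the budget is not yet final, or has to be split among several elections. With $m$ projects and $T$ degrees in total, Bellman's recurrence \cite{bellman} fills the table in time $O(Tb)$.

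For single-cost projects one can do better. Projects of equal cost are always funded in decreasing order of score, so their joint score is a concave function of their number. Matrix searching \cite{smawk} then adds all of them to the table in one pass. The factor $T$ thus drops to the number of distinct costs, as shown by Kellerer and Pferschy \cite{kellerer} and by Axiotis and Tzamos \cite{axiotis}. This argument fails even if all the projects offer the same two positive costs. The best project at one cost may also be the best at the other, and so the costs cannot be treated separately.

Recent work on the multiple-choice knapsack problem has used the parameter $\delta$. For one budget, Pawlewicz \cite{pawlewicz} obtains time $O(T+\delta^4)$, Zhou \cite{zhou} obtains $\Ot(T+\delta^{3.5})$, and Vaughn \cite{vaughn} gives a further randomized algorithm. These follow the $\Ot(T+\delta^2)$ algorithms of Bringmann \cite{bringmann} and Jin \cite{jin} for single-cost projects. For all budgets, Zhou \cite{zhou} obtains $\Ot(m\delta^2\sqrt{\min(m,\delta)})$. This exceeds the single-cost bound $\Ot(m\delta^2)$ of \cite{axiotis} by a polynomial factor, and it does not benefit from there being few distinct costs.

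\paragraph{Our contributions} We extend the bound of \cite{kellerer,axiotis} to multiple degrees, at the price of randomization and polylogarithmic factors. Call the difference between two permissible costs of the same project a \emph{step}, and let $\kappa$ be the number of distinct steps. For single-cost projects, $\kappa$ is twice the number of distinct positive costs plus one. In general, $\kappa\le 2\delta+1$.

For integer costs and additive integer scores, we solve all budgets up to $b$ in expected time $\Ot(T+\kappa b)$, and the answer is always correct (Theorem~\ref{thm:main}). Neither the number of projects nor the number of degrees multiplies $b$, except through logarithms. For example, if all costs come from a common list of constant size, the time is $\Ot(m+b)$ however large these costs are. The theorem covers the four rules of \cite{sreedurga} and any number of resources. It also removes the factor $\sqrt{\min(m,\delta)}$ from Zhou's bound for the $(\min,+)$-convolution of many sequences. Table~\ref{tab:results} lists the bounds.

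\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
\textbf{SETTING} & \textbf{Earlier} & \textbf{This paper (expected)}\\
\hline\hline
Budgets up to $b$ & $O(Tb)$ \cite{bellman} & $\Ot(T+\kappa b)$\\
\hline
All budgets, scalable limit $\delta$ & $\Ot(m\delta^2\sqrt{\min(m,\delta)})$ \cite{zhou} & $\Ot(m\delta^2)$\\
\hline
$W$ budget vectors & $\Ot(TW)$ \cite{bellman} & $\Ot(T+\kappa W)$
\end{tabular}
\caption{Time to solve all budgets with multiple degrees, once the scores are known}
\label{tab:results}
\end{table}

Concavity is replaced by a structural theorem (Theorem~\ref{thm:tree}). One more unit of money can change many projects in an optimal outcome. Still, with lexicographic tie-breaking, the optimal outcomes for all budgets have a spanning tree of total Hamming length $\Ot(b)$. We show that a random sample of the projects reveals an ordering of the budgets along which the degrees of the \emph{other} projects rarely change. We can then certify a degree for a whole interval of this ordering at once.

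Several of our tools have earlier sources. Passing from a packing bound to a tree or path with few changes is an idea from range searching \cite{chazelle,haussler}, and Hamming spanning trees were used for matrix multiplication by Bj\"orklund and Lingas \cite{bjorklund}. Our leave-one-out argument is in the style of \cite{hlw}, and filtering against a random half is in the style of \cite{kkt}. Rewriting comparisons of sums as dominance between vectors of differences is due to Fredman \cite{fredman} and Chan \cite{chan}. We break ties by isolation \cite{mvv}. Random orders and partitions were used for knapsack in \cite{cassis,hexu,zhou,vaughn} to keep partial sums in a short window. We use randomness for a different purpose, and keep the entire table.

\paragraph{Organization of the paper} Section~\ref{sec:model} gives the model and the rules. Section~\ref{sec:axiom} states an axiom that utilitarian rules satisfy and derives the structural theorem from it. Section~\ref{sec:comp} presents the algorithm and its consequences. Section~\ref{sec:summary} discusses the limits of the result.

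\section{Model}\label{sec:model}
There is a set $P$ of $m$ projects, and there are $d\ge1$ resources. The model of \cite{sreedurga} is the case $d=1$. The largest budget is a vector $b$ of $d$ positive integers. We write
\[
\Omega=\{u\in\Z^d: 0\le u\le b\},\qquad W=|\Omega|.
\]
Thus $d\le\log_2W$, and $W=b+1$ when $d=1$.

Project $j$ has a set $C_j\subseteq\Omega$ of permissible costs. It contains $0$, which stands for leaving $j$ unfunded. We identify a degree with its cost. Each $e\in C_j$ has an integer \emph{score} $s_j(e)$, which may be negative. Let $T=\sum_j|C_j|$. The set of \emph{steps} and its size are
\[
K=\{e-e' : j\in P,\ e,e'\in C_j\},\qquad \kappa=|K|.
\]
Note that $C_j\subseteq K$ for every $j$, and that $\kappa\le TW$. The algorithm is not given $K$ or $\kappa$.

An \emph{outcome} $S$ on a set $X\subseteq P$ chooses a cost $S(j)\in C_j$ for each $j\in X$. Its cost is $c(S)=\sum_{j\in X}S(j)$ and its score is $s(S)=\sum_{j\in X}s_j(S(j))$. Its restriction to $Y\subseteq X$ is $S|Y$. For two outcomes on $X$, $\dist(S,S')$ is the number of projects on which they differ. We write $X+j$ for $X\cup\{j\}$.

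We use a word RAM whose words hold the input numbers and $\log(TW)$ bits. The notation $\Ot$ hides factors polynomial in $\log(TW)$, and in the logarithm of the number of voters where ballots are read. The hidden constants do not depend on $d$. Throughout, $L=\lceil4\ln(2TW)\rceil$.

\subsection{The PB Rules}\label{sec:rules}
Let $d=1$. Each of $n$ voters $i$ reports bounds $l_i(j)\le h_i(j)$ from $C_j$ for each project $j$. Let $a_j(e)$ be the number of voters with $l_i(j)\le e\le h_i(j)$. Each rule of \cite{sreedurga} selects an outcome of maximum score within the budget, for the following scores.
\begin{enumerate}
\item \textbf{Cardinal utility:} $s_j(e)=a_j(e)$ for $e\ne0$, and $s_j(0)=0$.
\item \textbf{Cost utility:} $s_j(e)=e\,a_j(e)$.
\item \textbf{Cost capped utility:} $s_j(e)=e\,a_j(e)+\sum_{i:\,h_i(j)<e}h_i(j)$.
\item \textbf{Distance disutility:} $s_j(e)=-\sum_{i:\,l_i(j)>e}(l_i(j)-e)-\sum_{i:\,h_i(j)<e}(e-h_i(j))$.
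\end{enumerate}
Sorting the bounds of each project and taking prefix sums gives all these scores in time $\Ot(nm+T)$.

\subsection{Optimal Outcomes for All Budgets}
We also allow an arbitrary table $f:\Omega\to\Z$, which gives the value of unspent resources. The four rules have $f=0$. For $X\subseteq P$ and $u\in\Omega$, define
\[
F_X(u)=\max\{\,s(S)+f(u-c(S)) : S\text{ is an outcome on }X,\ c(S)\le u\,\}.
\]
An outcome attaining this maximum is \emph{optimal for $(X,u)$}. If it is unique, we denote it by $\Opt(X,u)$. Our goal is to compute $F_P$.

The scores are \emph{tie-free} if every pair $(X,u)$ has a unique optimal outcome. Numbering the degrees $1,\dots,T$ and adding $2^{-k}$ to the score of the $k$th degree gives tie-free scores and preserves all strict comparisons between outcomes. We call this \emph{lexicographic tie-breaking}. It produces long numbers, so we use it only in the analysis.

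\begin{proposition}\label{prop:restrict}
If $S$ is optimal for $(X,u)$ and $Y\subseteq X$, then $S|Y$ is optimal for $(Y,v)$, where $v=u-c(S|X\setminus Y)$.
\end{proposition}
\begin{proof}
Let $S'$ be an outcome on $Y$ with $c(S')\le v$. Together with $S|X\setminus Y$, it forms an outcome on $X$ of cost at most $u$. The value of this outcome is $s(S')+f(v-c(S'))$ plus the constant $s(S|X\setminus Y)$. It is largest for $S'=S|Y$.
\end{proof}

\section{A Budgeting Axiom}\label{sec:axiom}
Outcomes for neighboring budgets can be far apart. Let $a\ge3$ be odd and $b=2a^2$. Take $2a$ projects of cost $a$, $2a$ projects of cost $a+2$, and one voter with cost utility who approves all of them. Every integer between $a^2$ and $2a^2$ is the cost of some outcome, so these budgets are spent exactly. When such a budget grows by one, the number of funded projects of cost $a+2$ changes by some $y$ with $2y\equiv1\pmod a$. Hence $|y|\ge(a-1)/2$. Visiting the budgets in increasing order therefore takes at least a constant times $b^{3/2}$ changes.

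We show that there is always a much shorter way to connect the outcomes. All we need is that the amount spent on a set of projects determines how it is spent.

\begin{definition}[Spending-consistent]
A family $\fam$ of outcomes on $X$ is \emph{spending-consistent} if for all $S,S'\in\fam$ and all $Y\subseteq X$,
\[
c(S|Y)=c(S'|Y)\implies S|Y=S'|Y.
\]
\end{definition}

\begin{proposition}\label{prop:consistent}
If the scores are tie-free, then $\{\Opt(X,u):u\in\Omega\}$ is spending-consistent for every $X\subseteq P$.
\end{proposition}
\begin{proof}
Suppose that $c(S|Y)=c(S'|Y)$ and, without loss of generality, that $s(S'|Y)\ge s(S|Y)$. Replacing $S|Y$ by $S'|Y$ keeps the cost of $S$ and does not lower its score. By uniqueness, the result is $S$ itself.
\end{proof}

\begin{theorem}\label{thm:tree}
Every nonempty spending-consistent family $\fam$ of outcomes with costs in $\Omega$ has a spanning tree whose total length under $\dist$ is at most $\Lambda=8dL^2W$.
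\end{theorem}
\begin{proof}
Let the outcomes be on $X$. Distinct members of $\fam$ have distinct costs, so $|\fam|\le W$. We first prove a packing bound: if $\nu\ge2$ members are pairwise at distance at least $x$, then
\begin{equation}\label{eq:packing}
(\nu-1)\,x\le 8dLW.
\end{equation}
If $x<2dL$, this follows from $\nu\le W$. Otherwise let $g=\lfloor x/(2dL)\rfloor\ge x/(4dL)$ and $q=2dg\le x/L$.

Put each project of $X$ into one of $q$ blocks, uniformly and independently. Two of our $\nu$ outcomes agree on a given block with probability at most $(1-1/q)^x\le\exp(-L)$. Since $q\nu^2\le TW^2<\exp(L)$, there is a partition in which every two of them differ on every block. By spending-consistency, the $\nu$ outcomes then have $\nu$ distinct costs on every block.

For $v\in\Omega$ put $\|v\|=\sum_{k=1}^d v_k/b_k$. Every $S\in\fam$ has $\|c(S)\|\le d$. So there is a block $Y$ for which the average of $\|c(S|Y)\|$ over the $\nu$ outcomes is at most $d/q$. More than half of them have $\|c(S|Y)\|\le 2d/q=1/g$. Let $A$ be the set of their costs on $Y$, so that $|A|-1\ge(\nu-1)/2$.

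Every sum of $g$ elements of $A$, with repetitions allowed, lies in $\Omega$. There are at least $g(|A|-1)+1$ such sums. Indeed, order $A$ lexicographically, start from $g$ copies of its least element, and repeatedly replace one summand by its successor. Each replacement increases the sum lexicographically. Therefore $g(\nu-1)/2<W$, which gives \eqref{eq:packing}.

Now list $\fam$ in farthest-first order \cite{gonzalez}. That is, $S_1$ is arbitrary, and $S_\nu$ maximizes the distance $x_\nu$ to its nearest member among $S_1,\dots,S_{\nu-1}$. Join $S_\nu$ to that nearest member. The numbers $x_\nu$ do not increase, so $S_1,\dots,S_\nu$ are pairwise at distance at least $x_\nu$. By \eqref{eq:packing}, the resulting tree has length at most
\[
\sum_{\nu=2}^{|\fam|}\frac{8dLW}{\nu-1}\le 8dLW(1+\ln W)\le\Lambda.\qedhere
\]
\end{proof}

For $d=1$ the bound is tight up to logarithmic factors, since $\fam$ can have $b+1$ members.

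\section{Computational Complexity}\label{sec:comp}
This section proves our main result.

\begin{theorem}\label{thm:main}
Given the sets $C_j$, integer scores and an integer table $f$, a Las Vegas algorithm computes $F_P(u)$ for all $u\in\Omega$ in expected time $\Ot(T+\kappa W)$. Afterwards, an optimal outcome for any given $u$ can be returned in time $\Ot(m)$.
\end{theorem}

In Sections~\ref{sec:levels} to~\ref{sec:batches} we assume that the scores are tie-free, and we count each arithmetic operation on them as one step. Section~\ref{sec:algorithm} removes this assumption.

\subsection{Levels, Live Degrees and Runs}\label{sec:levels}
Let $H=\lceil\log_2m\rceil+2$ and $U_H=P$. For $k=H,\dots,1$, obtain $U_{k-1}$ by keeping each member of $U_k$ independently with probability $1/2$. The \emph{level} $\lambda(j)$ of a project $j$ is the least $k$ with $j\in U_k$. The levels are independent, and
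\begin{equation}\label{eq:levels}
\Pr[\lambda(j)=k]=2^{k-1-H}\qquad(1\le k\le H).
\end{equation}

The \emph{table} of a set $X$ stores, for every $u$, the value $F_X(u)$ and the amount that $\Opt(X,u)$ spends on each level. We add projects to the table level by level. The projects of $U_2$ are added by Bellman's recurrence
\begin{equation}\label{eq:bellman}
F_{X+j}(u)=\max\{F_X(u-e)+s_j(e): e\in C_j,\ e\le u\}.
\end{equation}
Then come phases $p=1,\dots,H-2$. At the start of phase $p$ we have the tables of $U_p$ and $U_{p+1}$. The phase adds the projects of
\[
Q=U_{p+2}\setminus U_{p+1}
\]
to the table of $U_{p+1}$. It uses the older table, that of $U=U_p$, to rule out most of their degrees. Fix a phase.

\begin{definition}[Live degree]
Let $t\in\Omega$ and $j\notin U$. A degree $e\in C_j$ is \emph{live at $t$} if $t+e\in\Omega$ and $\Opt(U+j,t+e)$ gives $j$ the cost $e$. We write $E(t,j)$ for the set of degrees of $j$ that are live at $t$.
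\end{definition}

By Proposition~\ref{prop:restrict}, if $e$ is live at $t$, then $\Opt(U+j,t+e)$ restricts to $\Opt(U,t)$. The set $E(t,j)$ may be empty or have several elements.

For $X\supseteq U$ and $S=\Opt(X,u)$, call $t=u-c(S|X\setminus U)$ the \emph{root} of the entry $(X,u)$. Applying Proposition~\ref{prop:restrict} to $U$ and to $U+j$ gives
\begin{equation}\label{eq:root}
S|U=\Opt(U,t)\qquad\text{and}\qquad S(j)\in E(t,j)\ \text{ for all }j\in X\setminus U.
\end{equation}
So only live degrees matter. However, there are $W|Q|$ sets $E(t,j)$, and we need a compact description of them.

The \emph{key} of an outcome $S$ on a superset of $U_{p-1}$ is
\[
\big(c(S|U_0),\ c(S|U_1),\ \dots,\ c(S|U_{p-1})\big).
\]
Sort the budgets $t\in\Omega$ lexicographically by the key of $\Opt(U,t)$, breaking ties in any fixed way. The keys can be read from the table of $U$. From now on, positions and intervals in $\Omega$ refer to this ordering.

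\begin{definition}[Run]
A \emph{run} of a project $j$ is a pair $(e,I)$, where $e\in C_j$ and $I$ is a maximal nonempty interval of budgets at all of which $e$ is live. We write $r_j$ for the number of runs of $j$.
\end{definition}

\subsection{The Number of Runs}
Every project has at least one run, because the degree $0$ is live at the budget $0$. There are few others.

\begin{proposition}\label{prop:runs}
In every phase, $\Ex\big[\sum_{j\in Q}(r_j-1)\big]=\Ot(W)$.
\end{proposition}
\begin{proof}
For a set $V\supseteq U_{p-1}$, group the budgets $u\in\Omega$ by the key of $\Opt(V,u)$. Let $G_1,G_2,\dots$ be the groups in the order of their keys. Let $R_a=\Opt(V,u)$ for the lexicographically least $u\in G_a$. For $j\in V$, define
\[
Z(V,j)=2\sum_a\big|\{u\in G_a:\Opt(V,u)(j)\ne R_a(j)\}\big|+\big|\{a:R_a(j)\ne R_{a+1}(j)\}\big|.
\]
This number depends only on $V$, $j$ and $U_0,\dots,U_{p-1}$.

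\paragraph{Bounding the runs of one project} Let $j\in Q$. We claim that $r_j\le1+2Z(U+j,j)$.

Map each $u\in\Omega$ to the pair $(u-e,e)$, where $e=\Opt(U+j,u)(j)$. This is a bijection from $\Omega$ to the pairs $(t,e)$ with $e\in E(t,j)$. List these $W$ pairs by the position of $t$. Let $y$ be the number of places where two neighbors in the list have different degrees.

The outcomes $\Opt(U+j,t+e)$ and $\Opt(U,t)$ have the same key. Hence the groups of $V=U+j$ occupy consecutive parts of the list, in order. Suppose that two neighbors have different degrees. Then either one of them disagrees on $j$ with the outcome $R_a$ of its group, or they lie in groups $G_a$ and $G_{a+1}$ with $R_a(j)\ne R_{a+1}(j)$. Thus $y\le Z(U+j,j)$.

Call $t$ \emph{dead} if $E(t,j)=\emptyset$. There are $W$ budgets and $W$ pairs. So the number of dead budgets equals the number of places where two neighbors have the same $t$, which is at most $y$.

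Finally, consider a pair $(t,e)$ that begins a run and is not first in the list. If its predecessor has a different degree, it is counted by $y$. If its predecessor has the degree $e$, then the budget just before $t$ is dead, and $(t,e)$ is the first pair of $t$. Each dead budget accounts for at most one such pair. Therefore $r_j\le1+2y$, as claimed.

\paragraph{Moving the project into the sample} Fix $j$ and the levels of all the other projects. Changing $\lambda(j)$ from $p+2$ to $p$ leaves $U_0,\dots,U_{p-1}$ and the set $U_p\cup\{j\}$ unchanged. By \eqref{eq:levels}, level $p+2$ is four times as likely as level $p$. Summing over $j$ gives
\[
\Ex\Big[\sum_{j\in Q}Z(U_p+j,j)\Big]=4\,\Ex\Big[\sum_{j:\,\lambda(j)=p}Z(U_p,j)\Big]\le4\,\Ex\Big[\sum_{j\in U_p}Z(U_p,j)\Big].
\]
With the groups of $V=U_p$, the last sum equals
\begin{equation}\label{eq:length}
2\sum_a\sum_{u\in G_a}\dist\big(\Opt(U_p,u),R_a\big)+\sum_a\dist(R_a,R_{a+1}).
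\end{equation}

\paragraph{Using the tree} Condition on $U_p$. This fixes the family $\fam=\{\Opt(U_p,u):u\in\Omega\}$. By Proposition~\ref{prop:consistent} and Theorem~\ref{thm:tree}, we can fix a spanning tree of $\fam$ of length at most $\Lambda$. For $k<p$, each project of $U_p$ lies in $U_k$ independently with probability $2^{k-p}$.

Let $n_k$ be the number of distinct restrictions of members of $\fam$ to $U_k$. Then $n_k-1$ is at most the number of tree edges whose ends differ on $U_k$. Hence
\begin{equation}\label{eq:nk}
\Ex[\,n_k-1\mid U_p\,]\le 2^{k-p}\Lambda.
\end{equation}

Call the sample \emph{good} if, for every $k<p$, any two members of $\fam$ that agree on $U_k$ are at distance at most $2^{p-k}L$. Two members at a larger distance agree on $U_k$ with probability at most $\exp(-L)$. So the sample is good except with probability $HW^2\exp(-L)$. The sum \eqref{eq:length} never exceeds $3Wm$, and $H\le2T$. Hence samples that are not good contribute at most $1$ to its expectation.

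Let the sample be good. By spending-consistency, outcomes with the same key agree on $U_{p-1}$. So the first term of \eqref{eq:length} is at most $4LW$. For the second term, classify each $a$ by the first index $k\in\{0,\dots,p-1\}$ at which the keys of $R_a$ and $R_{a+1}$ differ. The keys are sorted, and their entries $0,\dots,k$ are determined by the restriction to $U_k$. So class $k$ has at most $n_k-1$ members.

If $k\ge1$, the two outcomes agree on $U_{k-1}$, and their distance is at most $2^{p-k+1}L$. By \eqref{eq:nk}, class $k$ contributes at most $2L\Lambda$ in expectation. If $k=0$, the distance is at most $|U_p|$. Averaging also over $U_p$, this class contributes at most $2^{-p}\Lambda\,\Ex|U_p|\le\Lambda$.

In total, \eqref{eq:length} has expectation at most $1+4LW+\Lambda+2HL\Lambda=\Ot(W)$.
\end{proof}

\subsection{Finding the Runs}
We cannot afford to look at every pair of a budget and a project. The next procedure finds the runs without doing so.

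\begin{proposition}\label{prop:find}
Given the table of $U$, all runs of all projects in $Q$ can be computed in time
\[
\Ot\Big(T+\kappa W+\kappa\sum_{j\in Q}(r_j-1)\Big).
\]
\end{proposition}
\begin{proof}
We use two operations.

\paragraph{Extending a live degree to its run} For a step $\Delta$, let $D_\Delta(t)=F_U(t+\Delta)-F_U(t)$ if $t+\Delta\in\Omega$, and $D_\Delta(t)=-\infty$ otherwise. By \eqref{eq:bellman}, the degree $e$ of $j$ is live at $t$ exactly when
\begin{equation}\label{eq:test}
D_e(t)>-\infty\quad\text{and}\quad D_{e-e'}(t)<s_j(e)-s_j(e')\ \text{ for all }e'\in C_j\setminus\{e\}.
\end{equation}
The arrays $D_\Delta$ are shared by all projects. When a step $\Delta$ is first needed, we build a segment tree for the minima and maxima of $D_\Delta$ over intervals. This takes time $\Ot(\kappa W)$ overall. Then $|C_j|$ queries decide whether \eqref{eq:test} holds on an entire interval. Given $e\in E(t,j)$, two binary searches therefore find the run $(e,I)$ with $t\in I$ in time $\Ot(|C_j|)$.

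\paragraph{Counting covered projects} A run $(e,I)$ of $j$ \emph{covers} $(u,j)$ if $u-e\in I$. Each pair $(u,j)$ is covered by exactly one run, whose degree is the maximizer in \eqref{eq:bellman} for $X=U$. We can find this run in time $\Ot(|C_j|)$, by evaluating \eqref{eq:bellman} and then extending.

Number the projects of $Q$. For each of the at most $\kappa$ distinct costs $e$, keep a set of weighted points in the plane, in a dynamic range tree that supports insertions and rectangle sums in polylogarithmic time. When we find a run $(e,I)$ of $j$, where $I$ extends from position $\alpha$ to position $\beta$, we insert $(j,\alpha)$ with weight $1$ and $(j,\beta+1)$ with weight $-1$ into the set for $e$.

Now fix $u$ and a range of project numbers. For each cost $e\le u$, sum the weights of those points for $e$ whose project is in the range and whose position is at most that of $u-e$. The total is the number of projects $j$ in the range for which a known run covers $(u,j)$. It is computed in time $\Ot(\kappa)$.

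\paragraph{The procedure} First find, for every $j\in Q$, the run that covers $(0,j)$. Then go through all $u\in\Omega$. As long as fewer than $|Q|$ projects are covered at $u$, use the counts in a binary search to locate an uncovered project $j$. Find the run that covers $(u,j)$, and insert it.

\paragraph{Correctness} Every inserted run is new, since it covers a pair that was uncovered. At the end all pairs are covered. Every run covers some pair that no other run covers, so all runs have been found.

\paragraph{Running Time} The first runs of the projects take time $\Ot(T)$ together. Each budget and each further run takes time $\Ot(\kappa)$, since $|C_j|\le\kappa$.
\end{proof}

\subsection{Adding Projects in Batches}\label{sec:batches}
A project with one live degree at a root leaves nothing to decide there. We now show that few decisions remain at any root that matters. For $j\notin U$, let
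\[
\xi(t,j)=\max\{|E(t,j)|-1,\ 0\}.
\]
The \emph{excess} $\Xi$ of the phase is the maximum of $\sum_{j\in Q}\xi(t,j)$ over all $t$ that are roots of entries in the table of $U_{p+1}$. Always $\Xi\le T$.

\begin{proposition}\label{prop:excess}
In every phase, $\Ex[\Xi]\le24\kappa L+1$.
\end{proposition}
\begin{proof}
We first bound the corresponding sum over $U_{p+1}\setminus U$. Condition on $U_{p+1}$. Fix a budget $u$ and a step $\Delta\ne0$, and let $S=\Opt(U_{p+1},u)$. List the projects $j\in U_{p+1}$ with $S(j)+\Delta\in C_j$ in non-increasing order of the gain $s_j(S(j)+\Delta)-s_j(S(j))$. This list does not depend on the random half $U$.

Let $t$ be the root of $(U_{p+1},u)$. Suppose that $S(j)+\Delta\in E(t,j)$ for some $j\in U_{p+1}\setminus U$. By \eqref{eq:root}, the outcome $\Opt(U+j,t+S(j)+\Delta)$ consists of $S|U$ and the degree $S(j)+\Delta$ for $j$. If some $j'\in U$ preceded $j$ in the list, we could move $j$ to $S(j)$ and $j'$ to $S(j')+\Delta$. This keeps the cost and does not lower the score, contradicting uniqueness. So $j$ precedes every member of $U$ in the list.

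The list begins with $2L$ projects outside $U$ with probability at most $4^{-L}\le\exp(-L)$. By \eqref{eq:root} we have $S(j)\in E(t,j)$, so $\xi(t,j)$ counts the steps $\Delta\ne0$ with $S(j)+\Delta\in E(t,j)$. Take a union bound over $u$ and $\Delta$. Except with probability $W\kappa\exp(-L)$, every root $t$ of the table of $U_{p+1}$ satisfies
\begin{equation}\label{eq:past}
\sum_{j\in U_{p+1}\setminus U}\xi(t,j)\le2\kappa L.
\end{equation}

Next, condition on $U$ and $U_{p+2}$ instead. This fixes all the numbers $\xi(t,j)$, and they lie in $[0,\kappa]$. By \eqref{eq:levels}, each project of $U_{p+2}\setminus U$ lies in $U_{p+1}$ independently with probability $1/3$. Consider any $t\in\Omega$ with $\sum_{j\in U_{p+2}\setminus U}\xi(t,j)\ge24\kappa L$. The left side of \eqref{eq:past} then has mean $\mu\ge8\kappa L$. By the Chernoff bound, it is at most $\mu/2$ with probability at most $\exp(-\mu/(8\kappa))\le\exp(-L)$. So, except with probability $W\exp(-L)$, every such $t$ violates \eqref{eq:past}.

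Hence $\Xi\le24\kappa L$, except with probability $W(\kappa+1)\exp(-L)\le1/T$. Since $\Xi\le T$, the claim follows.
\end{proof}

Let $M$ be the least power of two with $M\ge T$. Each project $j$ gets a \emph{ticket} $(\rho_j,z_j)$, where $\Pr[\rho_j=k]=2^{-k}$ for $k\ge1$ and $z_j$ is uniform in $\{1,\dots,M\}$. All these variables are independent of each other and of the levels.

\begin{proposition}\label{prop:batches}
Given the table of $U_{p+1}$ and the runs of the projects in $Q$, the table of $U_{p+2}$ can be computed in time $\Ot\big((\Xi+1)W+\sum_{j\in Q}r_j\big)$, in expectation over the tickets.
\end{proposition}
\begin{proof}
One sweep over the endpoints of the runs computes $\sum_{j\in Q}\xi(t,j)$ for all $t$, and hence $\Xi$. Let $J\le M$ be the least power of two with $J\ge\max(\Xi,1)$. Put $j\in Q$ into the \emph{batch} numbered $(\rho_j,\lceil z_jJ/M\rceil)$. We add the batches in lexicographic order and skip the empty ones.

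Suppose that we have the table of $X$, where $U_{p+1}\subseteq X\subseteq U_{p+2}$, and that the next batch is $B$. Take every $v\in\Omega$, let $t$ be the root of $(X,v)$, and take every outcome $S'$ on $B$ with $S'(j)\in E(t,j)$ for all $j\in B$. If $u=v+c(S')$ lies in $\Omega$, then $\Opt(X,v)$ together with $S'$ is a \emph{candidate} for $u$, of value $F_X(v)+s(S')$. For each $u$ we keep the best candidate.

\paragraph{Correctness} A candidate for $u$ costs at most $u$, and its value at budget $u$ is as stated. Conversely, let $S$ be optimal for $(X\cup B,u)$ and let $v=u-c(S|B)$. By Proposition~\ref{prop:restrict}, $S|X=\Opt(X,v)$. The root of $(X,v)$ is then $t=u-c(S|(X\cup B)\setminus U)$. For $j\in B$, the same proposition shows that $S|(U+j)$ is optimal for $(U+j,t+S(j))$, so $S(j)\in E(t,j)$. Thus $S$ is a candidate. The new entry has the root $t$. By induction, every root met in this phase is a root of the table of $U_{p+1}$.

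\paragraph{Running Time} To process $B$, sort the budgets $v$ by their roots and sweep over the positions $t$. At each endpoint of a run of some $j\in B$, update the set $E(t,j)$ and the following data:
\begin{itemize}
\item the number of projects of $B$ with no live degree;
\item the total cost and score of the live degrees of the projects with exactly one;
\item the list of the projects with at least two live degrees.
\end{itemize}
If some project has no live degree, the root $t$ yields no candidates. Otherwise, for each $v$ with root $t$, enumerate the choices for the listed projects by depth-first search. Every inner node of the search has at least two children, so its size is linear in the number of outcomes $S'$. The batch therefore takes time $\Ot(W+\sum_{j\in B}r_j+N_B)$, where $N_B$ is the number of pairs $(v,S')$.

Condition on the levels and on the contents of all earlier batches. If the next batch number is $(\rho,i)$, each remaining project joins it independently with probability
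\[
\frac{1/(2J)}{1-(i-1)/(2J)}\le\frac1J.
\]
Hence, for each $v$ with root $t$, the expected number of outcomes $S'$ is at most
\[
\prod_{j\in Q}\Big(1+\frac{\xi(t,j)}{J}\Big)\le\exp(\Xi/J)<3.
\]
So $N_B$ has conditional expectation at most $3W$. At most $J\max_j\rho_j$ batch numbers pass before no project remains, and this is $O(J\log(2m))$ in expectation. Whether a batch number is reached depends only on the earlier batches. Summing the conditional bounds proves the proposition.
\end{proof}

\subsection{The Algorithm}\label{sec:algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw the levels and the tickets. Order the projects by level, then by ticket, then by index. Starting from $F_\emptyset=f$, add the projects of $U_2$ in this order by \eqref{eq:bellman}. Then carry out the phases, using Propositions~\ref{prop:find} and~\ref{prop:batches}.

Suppose first that the scores are tie-free. Since $\Ex|U_2|\le1$ and $|C_j|\le\kappa$, the start takes expected time $\Ot(\kappa W)$. By Propositions~\ref{prop:runs} to~\ref{prop:batches}, each of the $H-2$ phases takes expected time $\Ot(T+\kappa W)$. So the expected total is at most some $\tau=\Ot(T+\kappa W)$ that does not depend on the scores.

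For general integer scores we make repeated \emph{attempts}. Let $R$ be the least power of two with $R\ge16mTW$. An attempt multiplies $f$ and all the scores by $mR+1$, and adds to each score an independent uniform number from $\{1,\dots,R\}$. An optimal outcome for the new numbers is optimal for the old ones, and dividing its value by $mR+1$ and rounding down gives the old value. The attempt then runs the algorithm above, with the strict test \eqref{eq:test}. It aborts if an evaluation of \eqref{eq:bellman} has two maximizers, or if a batch yields two best candidates for some budget. The $k$th attempt also aborts after $2^k(T+W)$ steps.

\paragraph{Correctness} We show by induction that, as long as an attempt has not aborted, every table it has completed is correct and has a unique optimal outcome for each entry. This is clear for $\emptyset$, and \eqref{eq:bellman} preserves it.

In the procedure of Proposition~\ref{prop:find}, the test \eqref{eq:test} lets a pair $(u,j)$ be covered only if its maximizer is unique. The procedure ends only when all pairs are covered. If it ends, every $(U+j,u)$ with $j\in Q$ therefore has a unique optimal outcome, and the runs are correct. The argument in Proposition~\ref{prop:batches} then shows that \emph{every} optimal outcome for $(X\cup B,u)$ is a candidate. So the new table is correct, and any tie in it is detected.

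\paragraph{Running Time} An attempt involves optimal outcomes only for the prefixes of the order of the projects and for the sets $U_{\lambda(j)-2}+j$ with $\lambda(j)\ge3$. These are at most $2m$ nonempty sets $X$, and they do not depend on the perturbation.

Fix such an $X$ and a budget $u$. If two outcomes are optimal for $(X,u)$, some degree is used by one of them and not by the other. Fix a degree and all the other perturbations. At most one value of its own perturbation makes the best outcome that uses it tie with the best outcome that does not. This is the isolation argument of \cite{mvv}. It shows that a tie occurs for some relevant $(X,u)$ with probability at most $2mW\cdot T/R\le1/8$.

If there is no such tie, the attempt has the same runs, batches and candidates as it would have after lexicographic tie-breaking of the perturbed scores. Our time bounds are expressed in these quantities, and for those tie-free scores their sum has expectation at most $\tau$. By Markov's inequality, an attempt whose time limit is at least $8\tau$ finishes with probability at least $3/4$. The limits double from one attempt to the next, so the expected total time is $O(\tau+T+W)=\Ot(T+\kappa W)$.

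\paragraph{Returning an outcome} Keep the search trees of Proposition~\ref{prop:batches}. With each table entry, store the budget $v$ and the leaf that gave its best candidate, or the maximizer of \eqref{eq:bellman} for the projects of $U_2$. For each other project $j$, store the positions at which $E(\cdot,j)$ changes in its phase, together with the live degree wherever there is only one. Given $u$, follow the entries back through the at most $m$ tables. In each batch, the path to the stored leaf gives the degrees that were chosen, and a binary search at the root gives each remaining degree. This takes time $\Ot(m)$.
\end{proof}

\subsection{Consequences}
We first return to ranged approval votes. For the cost utility rule, \cite{sreedurga} states the bounds $O(mnt^*b)$ and $O(m^2n\delta t^*)$, where $t^*$ is the largest number of degrees of a project.

\begin{proposition}
Let $d=1$. For each of the four rules of Section~\ref{sec:rules}, the optimal total utility for all budgets up to $b$ can be computed in expected time $\Ot(nm+T+\kappa b)$. With budgets measured in units of the greatest common divisor, it can also be computed in expected time $\Ot(nm+m\delta^2)$, where $\delta$ is the scalable limit. In both cases a selected outcome for any of these budgets is then available in time $\Ot(m)$.
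\end{proposition}
\begin{proof}
Compute the scores and apply Theorem~\ref{thm:main} with $f=0$. For the second bound, divide the costs and the budget by their greatest common divisor after computing the scores. Then $\kappa\le2\delta+1$ and $T\le m(\delta+1)$. All budgets from $m\delta$ on have the same answer, so we may assume that $b\le m\delta$.
\end{proof}

The table $f$ lets us prescribe the spending exactly. This allows lower as well as upper quotas on the resources, since we can scan the totals that meet them.

\begin{proposition}\label{prop:exact}
In expected time $\Ot(T+\kappa W)$ one can determine, for every $u\in\Omega$, whether some outcome costs exactly $u$ and, if so, the largest score of such an outcome.
\end{proposition}
\begin{proof}
Let $\sigma=\sum_j\max_e|s_j(e)|$. Set $f(0)=0$ and $f(v)=-2\sigma-1$ for $v\ne0$. An outcome has value at least $-\sigma$ at budget $u$ if it costs exactly $u$, and a smaller value otherwise. Apply Theorem~\ref{thm:main}.
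\end{proof}

The $(\min,+)$-convolution of sequences $A_1,\dots,A_m$ is the sequence whose entry $u$ is the minimum of $\sum_jA_j(e_j)$ over all indices with $\sum_je_j=u$.

\begin{theorem}
All entries of the $(\min,+)$-convolution of $m$ integer sequences indexed by $\{0,\dots,\delta\}$ can be computed by a Las Vegas algorithm in expected time $\Ot(m\delta^2)$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:exact} with $C_j=\{0,\dots,\delta\}$, $s_j=-A_j$ and $b=m\delta$. Here $\kappa=2\delta+1$.
\end{proof}

\section{Summary}\label{sec:summary}
For single-cost projects, a utilitarian PB rule can be solved for all budgets with one pass over the table per distinct cost. We showed that with multiple degrees, and with any number of resources, the expected work of a polylogarithmic number of passes per distinct step is enough. The reason is that the optimal outcomes are spending-consistent, which forces them to lie on a short tree.

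The result has limits. If projects have large and unrelated costs, $\kappa$ can exceed $T$, and Bellman's recurrence remains the better choice. Our polylogarithmic factors are large, and we did not try to reduce them. If only one budget matters and it is large compared with $\delta$, the algorithms of \cite{pawlewicz,zhou,vaughn} avoid the table altogether.

We also do not claim that $\Ot(m\delta^2)$ is optimal. Zhou \cite{zhou} excludes time $O(m\delta^{2-\epsilon}+m^{1-\epsilon}\delta^2)$ under the hypothesis that two sequences cannot be convolved in truly subquadratic time. That hypothesis was very recently refuted for polynomially bounded integers (see \cite{zhou2} and the references there). For a few long sequences of this kind, the new convolution algorithms are faster than ours. It remains open whether their saving can be combined with a linear dependence on $m$, and whether Theorem~\ref{thm:main} can be derandomized.

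\end{document}
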